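# The Cost of Compositional Reasoning for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Describing the synchronous product of two interval Markov decision processes (IMDPs) by intervals introduces spurious distributions. We determine how much space is needed to suppress them, for two components with at most $n$ successors per state and cooperatively resolved nondeterminism. For every integer $t\ge1$ we define a sound product that is again an IMDP, spends $t+2$ steps on each joint step, and preserves probabilistic bisimilarity. For a bounded number of actions it has $O(n^{t+2})$ transitions per pair of states, and each of its joint steps is within Kullback–Leibler divergence $(\ln n)/t$ of a genuine one. For $t\le n^{c}$, with $c>0$ a constant, this error is worst-case optimal up to a constant factor among all sound linear or semidefinite representations of that size. In particular, the optimal worst-case size for any fixed total variation error $\varepsilon\in(0,1)$ is $n^{\Theta(\log n)}$. If the upper interval bounds of one component sum to at most $2$, it is $\exp\Theta(\varepsilon^{-2}\log(\varepsilon^2n))$ for all small $\varepsilon\ge2/\sqrt n$. For exact composition it is $2^{\Theta(n)}$.

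**Keywords:** Interval MDP, Compositionality, Probabilistic Bisimulation, Extension Complexity

## 1. Introduction

Probabilistic automata [22] describe systems that make both random and nondeterministic choices, and they can be put in parallel without leaving the model. *Interval Markov decision processes* (IMDPs) add uncertainty: each transition probability is only known to lie in an interval. Intervals are compact, since $n$ of them can describe a polytope of distributions with exponentially many vertices.

Parallel composition threatens this compactness. When two components move together, their probabilities are multiplied, and the set of products cannot in general be described by one interval per successor. Hashemi, Hermanns and Turrini [11] therefore unfold both components into probabilistic automata, compose these, and fold the result back into intervals. The unfolded product is exact but can be exponentially large. The folded product is small, but it contains *spurious* distributions that the components cannot produce. They ask for a composition that stays within IMDPs, keeps spurious distributions under control, and respects bisimulation.

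In this paper we give such a composition for any prescribed precision, and we determine its price. We consider two components with at most $n$ successors per state, under the cooperative and dynamic semantics of [11].

The construction lets one component draw $t$ candidate successors. The other component then moves, and only afterwards is one candidate selected at random. The result is an IMDP with auxiliary states, and bisimilarity is a congruence for it (Theorem 1). Its error per joint step is at most $(\ln n)/t$ in Kullback–Leibler divergence (Theorem 2).

Our main result is that richer models cannot improve on this in the worst case. We allow every representation of a joint step by a linear or semidefinite program, with arbitrary auxiliary variables, provided that it is sound and is fixed before the property to be checked. There is a constant $c>0$ such that, for large $n$ and $1\le t\le n^c$, the following holds for suitable components: every such representation of size $n^t$ gives probability $1-o(1)$ to some event whose true probability is at most $n^{-c/t}$ (Theorem 3). Thus a composition of polynomial size can turn a rare event into an almost sure one in a single step. A second lower bound settles the dependence on the precision when the upper bounds of one component sum to at most $2$ (Theorem 4). Neither bound uses a complexity assumption.

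**Related work.** Bisimulation for IMDPs was introduced in [10], and model checking with convex uncertainty sets is studied in [18]. Schnitzer, Abate and Parker [20] compose uncertainty sets either exactly, by enumerating vertices, or through McCormick relaxations of polynomial size. Mathiesen, Haesaert and Laurenti [16] obtain bounds by treating one component at a time, in the spirit of our case $t=1$. Mertens, Quatmann and Katoen [17] show that standard assume-guarantee rules fail for the interval-arithmetic product. We are not aware of an earlier trade-off between size and precision for products of IMDPs.

Lower bounds for general semidefinite programs originate with Lee, Raghavendra and Steurer [14]. Exponential bounds for constraint satisfaction were recently obtained by Kothari and Lin [12] and in [23], and bounds for separable quantum states appear in [6, 9]. Our Lemma 2 is a lifting statement of the kind proved in [12, 14]. We include a proof and claim no priority for it. What is new is the passage to products of *interval* polytopes, with bounds that match a construction.

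Our error analysis uses the information-theoretic argument of [2, 19]. Section 5 builds on Feige's graph of literals and terms [5], on birthday repetition [1], and on biclique counting as used by Manurangsi [15]. The works [1, 3, 15] prove running-time bounds for related problems under the Exponential Time Hypothesis.

**Organization of the paper.** Section 2 fixes the models and the measures of size and error. Section 3 presents the new product. Section 4 collects tools for the lower bounds, which are proved in Sections 5 and 6. Section 7 concludes.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, $\Delta(X)$ for the distributions on a finite set $X$, and $\mathrm{CH}$ for the convex hull. The symbols $\mathrm{KL}$, $\mathrm{MI}$ and $\mathrm{TV}$ denote Kullback–Leibler divergence, mutual information (both with natural logarithms) and total variation distance. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We abbreviate "real symmetric positive semidefinite" to *psd*, and $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

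An *interval polytope* over $X$ is a non-empty set $\{\mu\in\Delta(X)\mid a_x\le\mu(x)\le b_x\text{ for all }x\}$ with $[a_x,b_x]\subseteq[0,1]$. Its *spread* is $\sum_xb_x$, which lies between $1$ and $|X|$.

### 2.1. Interval Markov Decision Processes

**Definition 1.** An *IMDP* $\mathfrak I=(S,\bar s,\mathcal A,\mathtt{AP},L,I)$ has finite sets $S$, $\mathcal A$ and $\mathtt{AP}$ of states, actions and atomic propositions, an initial state $\bar s$, a labelling $L\colon S\to2^{\mathtt{AP}}$, and closed intervals $I(s,a,s')\subseteq[0,1]$. An action $a$ is *enabled* in $s$ if some $I(s,a,s')\ne[0,0]$, and such an $s'$ is a *successor* of $s$. Every state enables an action, and the intervals of each enabled action define an interval polytope $\mathcal P^{s,a}$.

At each step a scheduler chooses an action and nature chooses a distribution in $\mathcal P^{s,a}$. They cooperate, may randomize, and may use the history. The possible steps from $s$ therefore form the set $\mathcal P^s=\mathrm{CH}(\bigcup_a\mathcal P^{s,a})$. We put $b_s(s')=\max_a\sup I(s,a,s')$ and call $w(s)=\sum_{s'}b_s(s')$ the spread of $s$.

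**Definition 2** ([10]). An equivalence $\mathcal R$ on $S$ is a *probabilistic bisimulation* if $s\mathrel{\mathcal R}s'$ implies that $L(s)=L(s')$ and that every $\mu\in\mathcal P^s$ agrees on all $\mathcal R$-classes with some $\mu'\in\mathcal P^{s'}$. We write $\mathfrak I\sim_c\mathfrak I'$ if such a relation on the disjoint union relates the initial states.

### 2.2. Synchronous Product

For polytopes $P\subseteq\Delta(X)$ and $Q\subseteq\Delta(Y)$, let
$$P\otimes Q=\mathrm{CH}\{\mu\times\nu\mid\mu\in P,\ \nu\in Q\}.$$
The *exact product* of two IMDPs has the steps $\mathcal P^{s_1}\otimes\mathcal P^{s_2}$ from $(s_1,s_2)$. These are the combined transitions of the unfolded product of [11]. Folding replaces this set by the least interval polytope containing it.

**Example 1.** Let $\mathfrak I_1$ move to two equally labelled absorbing states, each with interval $[0,1]$, and let $\mathfrak I_1'$ move surely to one such state. Then $\mathfrak I_1\sim_c\mathfrak I_1'$. Let $\mathfrak I_2$ toss a fair coin with an observable result. In the folded product of $\mathfrak I_1$ and $\mathfrak I_2$ all four successors have interval $[0,\frac12]$, so heads can have probability $1$. With $\mathfrak I_1'$ its probability is $\frac12$. Thus spurious distributions are observable. The congruence stated for folding in [11, Theorem 2] fails on this example, and we do not use it. ◆

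### 2.3. IMDPs vs. Relaxations

The following notion covers many ways of representing a joint step.

**Definition 3.** A *relaxation* of $P\otimes Q$ is a convex set $R$ with $P\otimes Q\subseteq R\subseteq\Delta(X\times Y)$. Its *size* is the least $r$ such that $R$ is an affine image of the intersection of an affine space with the cone of $r\times r$ psd matrices. Its *errors* are
$$\mathrm{err}_{\mathrm{KL}}(R)=\sup_{\rho\in R}\ \min_{\zeta\in P\otimes Q}\mathrm{KL}(\rho\|\zeta),\qquad \mathrm{err}_{\mathrm{TV}}(R)=\sup_{\rho\in R}\ \min_{\zeta\in P\otimes Q}\mathrm{TV}(\rho,\zeta).$$

A projection of a polytope with $r$ inequalities has size at most $r$. Hence the folded, interval-arithmetic and McCormick products of two interval polytopes have polynomial size.

Suppose that an IMDP implements a joint step by an acyclic block of auxiliary states with $r$ non-zero intervals. The resulting set of distributions has size $O(r)$. Indeed, let $z_{s,a}$ and $z_{s,a,s'}$ be the probabilities of using an action and a transition. They are non-negative and satisfy flow conservation, together with
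$$z_{s,a}\inf I(s,a,s')\le z_{s,a,s'}\le z_{s,a}\sup I(s,a,s').$$
Conversely, normalizing any such unit flow yields a scheduler and a nature. Lower bounds for relaxations therefore apply to these implementations.

## 3. Compositional Reasoning by Sampling

If the components simply move one after the other, the later choice can depend on the earlier outcome. We limit this dependence by hiding the outcome among several candidates.

**Definition 4.** Let $t\ge1$ be an integer. The *sampled product* $\mathfrak I_1\otimes_t\mathfrak I_2$ has states $(s_1,s_2,\gamma)$, where $\gamma$ is a multiset of at most $t$ successors of $s_2$, and the states $[s_1',\gamma]$ reached from them. Its non-zero intervals are as follows.

1. If $|\gamma|<t$, each action $a$ of $s_2$ leads from $(s_1,s_2,\gamma)$ to $(s_1,s_2,\gamma+s_2')$ with interval $I_2(s_2,a,s_2')$.
2. If $|\gamma|=t$, each action $a$ of $s_1$ leads from $(s_1,s_2,\gamma)$ to $[s_1',\gamma]$ with interval $I_1(s_1,a,s_1')$.
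3. A fresh action leads from $[s_1',\gamma]$ to $(s_1',s_2',\emptyset)$ with probability exactly $\gamma(s_2')/t$.

The *main states* $(s_1,s_2,\emptyset)$ are labelled $L_1(s_1)\cup L_2(s_2)$. All other states carry only a fresh proposition. The initial state is $(\bar s_1,\bar s_2,\emptyset)$.

This is an IMDP that visits a main state every $t+2$ steps. Suppose the components have at most $n$ successors per state and a bounded number of actions. Then each main state accounts for
$$O\Big(n^2\binom{n+t}{t}\Big)=O(n^{t+2})\tag{1}$$
transitions.

**Theorem 1.** *If $\mathfrak I_1\sim_c\mathfrak I_1'$ and $\mathfrak I_2\sim_c\mathfrak I_2'$, then $\mathfrak I_1\otimes_t\mathfrak I_2\sim_c\mathfrak I_1'\otimes_t\mathfrak I_2'$.*

*Proof.* Let $\mathcal R_1,\mathcal R_2$ be the given bisimulations. Relate two product states if they have the same form, their component states are related, and their multisets have equally many elements in every $\mathcal R_2$-class. This equivalence respects labels and relates the initial states.

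A step under rule 1 is given by some $\nu\in\mathcal P^{s_2}$, and the class of its target depends only on the $\mathcal R_2$-class of the state drawn. It is therefore matched by using the distribution that matches $\nu$ under $\mathcal R_2$. Rule 2 is handled in the same way with $\mathcal R_1$. Under rule 3, the probability of each class is determined by the class of $s_1'$ and the class counts of $\gamma$. ∎

Let $R_t(s_1,s_2)$ be the set of distributions of the next main state from $(s_1,s_2,\emptyset)$. By Section 2.3 it is a polytope.

**Theorem 2.** *The set $R_t(s_1,s_2)$ is a relaxation of $\mathcal P^{s_1}\otimes\mathcal P^{s_2}$, and*
$$\mathrm{err}_{\mathrm{KL}}(R_t(s_1,s_2))\le\frac{\ln w(s_1)}t.$$
*Suppose all states of $\mathfrak I_1$ have spread at most $w$. For any event determined by the main states visited in the first $h$ joint steps, its maximal probability in the sampled product exceeds that in the exact product by an amount between $0$ and $\sqrt{h\ln w/(2t)}$.*

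*Proof.* Using $\nu$ in all $t$ draws and $\mu$ under rule 2 produces $\mu\times\nu$. Hence $R_t(s_1,s_2)$ is a relaxation.

Fix a scheduler and a nature. Let $Y=(Y_1,\dots,Y_t)$ be the candidates and $X$ the successor of $s_1$. By convexity, $\mathrm{law}(Y_j\mid Y_{<j})$ lies in $\mathcal P^{s_2}$, while $\mathrm{law}(X\mid Y)$ and $\mathrm{law}(X\mid Y_{<j})$ lie in $\mathcal P^{s_1}$. The distribution produced is
$$\rho=\frac1t\sum_j\mathbb E\big[\mathrm{law}(X,Y_j\mid Y_{<j})\big].$$
We compare it with
$$\zeta=\frac1t\sum_j\mathbb E\big[\mathrm{law}(X\mid Y_{<j})\times\mathrm{law}(Y_j\mid Y_{<j})\big]\in\mathcal P^{s_1}\otimes\mathcal P^{s_2}.$$
Joint convexity of the divergence and the chain rule give
$$\mathrm{KL}(\rho\|\zeta)\le\frac1t\sum_j\mathrm{MI}(X;Y_j\mid Y_{<j})=\frac{\mathrm{MI}(X;Y)}t.$$
Since $\mathrm{law}(X\mid Y)\le b_{s_1}$ pointwise,
$$\mathrm{MI}(X;Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Y)\,\big\|\,b_{s_1}/w(s_1)\big)\le\ln w(s_1).$$

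For the last claim, condition on the main states visited so far. The law of the next one lies in $R_t$, by convexity. Let the exact product use the corresponding $\zeta$ after the same history. By the chain rule, the two laws on paths of length $h$ have divergence at most $h\ln w/t$, and Pinsker's inequality applies. ∎

## 4. Lower Bounds for Relaxations

We first reduce size bounds to a statement about polynomials. A *pseudo-expectation of degree $2d$* on $\{0,1\}^k$ is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le d$. It preserves every inequality involving at most $d$ variables, because a non-negative function of these variables is the square of another one.

**Lemma 1** (cf. [7]). *Let $R$ have size $r$, let $\rho_x\in R$ be points, and let $\varphi_K$ be affine functions that are non-negative on $R$. Then $\varphi_K(\rho_x)=\mathrm{Tr}(A_xB_K)$ for some psd matrices $A_x,B_K$ of order $r+1$.*

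*Proof.* After passing to a face of the cone, we may assume that the affine slice defining $R$ contains a positive definite matrix. By semidefinite duality, the pullback of $\varphi_K$ to the slice has the form $Z\mapsto\mathrm{Tr}(ZB)+b$ with $B$ psd and $b\ge0$. Take $B_K=\mathrm{diag}(B,b)$ and $A_x=\mathrm{diag}(Z_x,1)$, where $Z_x$ is a preimage of $\rho_x$. ∎

For even $m$, let $\mathcal X$ be the set of arrays $x\in\{0,1\}^{[k]\times[m]}$ with exactly $m/2$ ones in each row. For $K\in[m]^k$, put $x_K=(x(i,K_i))_{i\in[k]}$.

**Lemma 2.** *Let $\tilde{\mathbb E}$ have degree $2d$, and let $f\colon\{0,1\}^k\to[0,1]$ have degree at most $2d$ and satisfy $\tilde{\mathbb E}f\le-\epsilon<0$. If $f(x_K)=\mathrm{Tr}(A_xB_K)$ for all $x\in\mathcal X$ and $K\in[m]^k$, with psd matrices of order $r$, then $r\ge\epsilon\,m^{d/4}/6^k$.*

*Proof.* We first rescale the factors, an idea from [4]. Restrict to the span of the ranges of the $B_K$, and let $\bar B$ maximize the determinant on their convex hull. After a change of basis, $\bar B=\mathrm{Id}$. Optimality gives $\mathrm{Tr}(B_K-\mathrm{Id})\le0$, so $\|B_K\|\le r$. Moreover $\|A_x\|\le\mathrm{Tr}(A_x\bar B)\le1$.

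Let $e(b)=(1,(2b-1)m^{-1/4})^T$ for $b\in\{0,1\}$. Let $W(y)$ be the Kronecker product of $e(y_1),\dots,e(y_k)$ and $\mathrm{Id}$. We claim that for every family of psd matrices $B_K$ of norm at most $r$ there are psd matrices $\Gamma_x$ with
$$W(y)^T\Gamma_xW(y)=\operatorname{avg}\{B_K\mid x_K=y\}\ \text{ for all }y,\qquad\big(\mathbb E_x\|\Gamma_x\|^2\big)^{1/2}\le(3/2)^kr,\tag{2}$$
where $x$ is uniform in $\mathcal X$.

We use induction on $k$, the case $k=0$ being trivial. Let $\Gamma^{(j)}$ be the matrix obtained for the subfamily $K_1=j$. It depends only on rows $2,\dots,k$ of $x$. Let $J_b$ be the average of the $\Gamma^{(j)}$ with $x(1,j)=b$, and put
$$F=\frac{J_1^{1/2}+J_0^{1/2}}2,\qquad T=\frac{J_1^{1/2}-J_0^{1/2}}2,\qquad V=\begin{pmatrix}F\\m^{1/4}T\end{pmatrix},\qquad\Gamma_x=VV^T.$$
As $F+(2b-1)T=J_b^{1/2}$, the identity in (2) holds. Furthermore,
$$\|\Gamma_x\|=\|F^2+\sqrt m\,T^2\|\le\|F^2+T^2\|+\sqrt m\,\|T^2\|,\qquad F^2+T^2=\operatorname{avg}_j\Gamma^{(j)}.$$
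To bound $T^2$, consider
$$H=FT+TF=\frac{J_1-J_0}2=\operatorname{avg}_j\,(2x(1,j)-1)\Gamma^{(j)}.$$
In an eigenbasis of $T$ we have $H_{ii}=2F_{ii}T_{ii}$, and $F_{ii}\ge|T_{ii}|$ because $F\pm T$ are psd. Hence $\|T^2\|\le\|H\|/2$. Distinct signs $2x(1,j)-1$ are negatively correlated, and inner products of psd matrices are non-negative. Therefore $\mathbb E\|H\|^2\le m^{-1}\operatorname{avg}_j\mathbb E\|\Gamma^{(j)}\|^2$. The triangle inequality now gives the factor $1+\frac12$, which proves (2).

Fix $x$ with $\|\Gamma_x\|\le(3/2)^kr$. Index the blocks of $\Gamma_x$ by sets $I,I'\subseteq[k]$, and put $G_{II'}=\mathrm{Tr}(A_x(\Gamma_x)_{II'})$. Then $G$ is psd and $|G_{II'}|\le(3/2)^kr$. With $\chi_I(y)=\prod_{i\in I}(2y_i-1)$, identity (2) yields
$$f=\sum_{I,I'}G_{II'}\,m^{-(|I|+|I'|)/4}\chi_I\chi_{I'}.$$
Extend $\tilde{\mathbb E}$ by zero on the $\chi_I$ with $|I|>2d$. By Cauchy–Schwarz, $|\tilde{\mathbb E}\chi_I|\le1$ for all $I$. The terms with $|I|,|I'|\le d$ form a sum of squares of functions of degree at most $d$. Bounding the other terms one by one gives $-\epsilon\ge-4^k(3/2)^kr\,m^{-d/4}$. ∎

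The polynomials we use come from equations $\xi_a\oplus\xi_b\oplus\xi_c=\text{const}$, each on three distinct variables out of $N$. An equation has four satisfying assignments. We view each as a set of three literals and call it a *term*. For a system of $M$ equations, we identify $[k]$, where $k=2N+4M$, with the disjoint union of the literals $\ell$ and the terms $\tau$.

**Lemma 3.** *There are constants $D$ and $\delta>0$ such that, for all large $N$, some system of $M$ equations with $N\le M\le DN$ has the following properties.*

1. *Each variable occurs in at most $D$ equations.*
2. *Any set of at most $1.1N$ literals contains at most $0.8M$ terms.*
3. *There is a pseudo-expectation of degree $2d$ on $\{0,1\}^k$, with $d\ge\delta k$, such that $\tilde{\mathbb E}[gh]=0$ whenever $\deg g\le2d-2$ and $h$ is one of*
$$y_\tau(1-y_\ell)\ \ (\ell\in\tau),\qquad y_\ell+y_{\neg\ell}-1,\qquad\sum_\tau y_\tau-M.$$

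*Proof.* Draw $M_0=CN$ equations independently and uniformly, for a large constant $C$. For a fixed set of at most $1.1N$ literals, the expected fraction of terms it contains is at most $0.55^3+o(1)<0.17$. By Hoeffding's inequality and a union bound over $4^N$ sets, with probability $1-o(1)$ every such set contains at most $0.18\cdot4M_0=0.72M_0$ terms.

Delete the equations containing a variable that occurs more than $D=180C$ times. By Markov's inequality their expected fraction is at most $9C/D=0.05$. So with probability at least $1/2$ there remain $M\ge0.9M_0$ equations. This gives properties 1 and 2.

By the theorem of Grigoriev and Schoenebeck [8, 21], for fixed $C$ there is, with probability $1-o(1)$, a pseudo-expectation of degree $\Omega(N)$ in $\xi$ that vanishes on the indicator of violating each equation. These indicators equal their squares. By Cauchy–Schwarz it therefore also vanishes on their multiples, up to half that degree. Substitute for $y_\ell$ and $y_\tau$ the indicators that $\ell$ and $\tau$ are true, which have degree at most $3$ in $\xi$. The first two kinds of $h$ become zero, and the third becomes minus a sum of violation indicators. ∎

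From now on we fix an even constant $m$ with $m^{\delta/4}\ge24$, and put $\Lambda=[k]\times[m]$ and $U=|\Lambda|=\Theta(N)$. Lemmas 1 and 2 combine as follows.

**Proposition 1.** *Let $\tilde{\mathbb E}$ be as in Lemma 3 and let $R$ have size $r$. Suppose that points $\rho_x\in R$ and affine functions $\varphi_K$, non-negative on $R$, satisfy $\varphi_K(\rho_x)=f(x_K)$ for all $x\in\mathcal X$ and $K\in[m]^k$. If $f\le1$, $\deg f\le2d$ and $\tilde{\mathbb E}f\le-\epsilon<0$, then $r+1\ge\epsilon4^k$.*

## 5. Wide Intervals

We now encode the system of Lemma 3 in one joint step. Intervals cannot force a distribution to describe a truth assignment. They can only force it to have a large support. We therefore let successor states spell words over $\Lambda$, and test for an event that makes the two components compete for letters.

Fix a word length $p$ and a vector $K\in[m]^k$. Call the letter $(i,K_i)$ *selected*. It is a selected literal or a selected term according to $i$. Put $\alpha_1=2M/U$ and $\alpha_2=2N/U$. Both are at least the constant $\alpha_0=1/((1+2D)m)$. Let $\eta=(0.03\alpha_0)^2$.

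- A word in $\Lambda^p$ is *left-valid* if at least $0.95\alpha_1p$ of its positions hold selected terms.
- It is *right-valid* if at least $0.95\alpha_2p$ of its positions hold selected literals.
- A letter $e$ *clashes with* $e'$ if $e=e'$, or if $e=(\tau,K_\tau)$ and $e'=(\ell,K_\ell)$ with $\ell\in\tau$.

Let $E_K$ consist of the pairs $(u,v)$ such that $u$ is left-valid, $v$ is right-valid, and no letter of $u$ clashes with a letter of $v$. For $V\subseteq\Lambda$, let $V^*$ be the set of letters that clash with no letter of $V$. Let $\mathsf A_{K,V}$ be the set of left-valid words over $V^*$, and $\mathsf B_{K,V}$ the set of right-valid words over $V$.

**Lemma 4.** *For all $K$ and $V$, one of $\mathsf A_{K,V}$ and $\mathsf B_{K,V}$ has density at most $2^{-p}e^{-\eta p}$ in $\Lambda^p$.*

*Proof.* The sets $V$ and $V^*$ are disjoint. If one has at most $(1-\eta)U/2$ elements, we are done. Otherwise both sizes lie between $(1-\eta)U/2$ and $(1+\eta)U/2$.

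Suppose $V$ contains at most $0.9N$ selected literals. A uniform letter of $V$ is then a selected literal with probability at most $0.92\alpha_2$. By Hoeffding's inequality, a uniform word over $V$ is right-valid with probability at most $e^{-2\eta p}$. So $\mathsf B_{K,V}$ has density at most $2^{-p}(1+\eta)^pe^{-2\eta p}\le2^{-p}e^{-\eta p}$.

Otherwise fewer than $1.1N$ literals have their selected letter outside $V$. Every selected term in $V^*$ consists of such literals, so by Lemma 3 there are at most $0.8M$ of these terms. The same computation then applies to $\mathsf A_{K,V}$. ∎

There are too many words to use all of them as states, so we sample. Choose $J=\lceil U4^pe^{2\eta p}\rceil$ *patterns* $\iota^1,\dots,\iota^J\in[k]^p$ and put $X=[J]\times[m]^p$. The state $(j,a)$ spells the word $(\iota^j_1,a_1)\cdots(\iota^j_p,a_p)$. We identify a set of words with the set of states that spell them. Let
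$$P=\{\mu\in\Delta(X)\mid\mu(s)\le2^p/|X|\text{ for all }s\in X\}.$$
For $x\in\mathcal X$, let $\mu_x$ be uniform on the states all of whose letters have $x$-value $1$. Define $\nu_x$ likewise with value $0$. Both supports have $|X|/2^p$ elements, so $\mu_x,\nu_x\in P$.

**Lemma 5.** *If $N$ is large and $2p\le d$, the patterns can be chosen so that the following hold.*

1. *For all $K$ and $V$, one of $\mathsf A_{K,V}$ and $\mathsf B_{K,V}$ is* light*: it has probability at most $2e^{-\eta p}$ under every $\mu\in P$.*
2. *There is a function $F$ of degree at most $2p$ with $(\mu_x\times\nu_x)(E_K)=F(x_K)$ for all $x,K$, and $\tilde{\mathbb E}F\ge1-4e^{-\eta p}$.*

*Proof.* Draw the patterns independently and uniformly, and put $\beta=2^{-p}e^{-\eta p}$. For a set of words of density at most $\beta$, its density in $X$ is an average of $J$ independent variables in $[0,1]$ with mean at most $\beta$. It exceeds $2\beta$ with probability at most $e^{-2J\beta^2}\le e^{-2U}$. There are at most $4^U$ pairs $(K,V)$, so by Lemma 4 the first claim holds with probability $1-o(1)$.

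Write $y=x_K$. Under $\mu_x$ the pattern index is uniform. Given the pattern, the letters are independent, and a letter in row $i$ is selected with probability $2y_i/m$. The same holds under $\nu_x$ with $2(1-y_i)/m$. The two words never share a letter. Hence, given patterns $\iota$ and $\iota'$, the probability of $E_K$ is a function $F_{\iota,\iota'}$ of at most $2p$ coordinates of $y$. Let $F$ be the average of these functions.

Let $g_\iota(y)$ be the probability that the left word is not left-valid, and define $g'_{\iota'}(y)$ likewise for the right word. The union bound gives
$$1-F_{\iota,\iota'}\le g_\iota+g'_{\iota'}+\sum y_\tau(1-y_\ell),$$
where the sum ranges over pairs of positions at which $\iota$ holds a term $\tau$ and $\iota'$ holds a literal $\ell\in\tau$. This inequality involves at most $d$ variables, so $\tilde{\mathbb E}$ preserves it. The sum has pseudo-expectation zero.

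For a uniformly random pattern,
$$\mathbb E_\iota\,g_\iota(y)=\Pr\Big[\mathrm{Bin}\Big(p,\ \frac2U\sum_\tau y_\tau\Big)<0.95\alpha_1p\Big].$$
This is a polynomial of degree at most $p$ in $\sum_\tau y_\tau$. By Lemma 3, its pseudo-expectation is its value at $\sum_\tau y_\tau=M$, which is at most $e^{-\eta p}$ by Hoeffding's inequality. The same holds for $g'$, using $\sum_\ell(1-y_\ell)=N$.

The numbers $\tilde{\mathbb E}(g_\iota+g'_\iota)$ are non-negative. By Markov's inequality, their average over the chosen patterns is at most $4e^{-\eta p}$ with probability at least $1/2$. Some choice therefore satisfies both claims. ∎

The event $E_K$ thus looks almost sure to the pseudo-expectation. The next lemma bounds its true probability.

**Lemma 6.** *Let the patterns be as in Lemma 5, with $e^{\eta p/2}\ge4$ and $p\le U$. Then $\zeta(E_K)\le\exp(-\eta^2p^2/(8U))$ for all $K$ and all $\zeta\in P\otimes P$.*

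*Proof.* It suffices to treat $\zeta=\mu\times\nu$. Put $q=\zeta(E_K)$, $\kappa=2e^{-\eta p}$ and $j=\lceil2U/(\eta p)\rceil+1\le4U/(\eta p)$. Draw $u$ from $\mu$ and $v_1,\dots,v_j$ from $\nu$, all independently. By Jensen's inequality, all pairs $(u,v_i)$ lie in $E_K$ with probability at least $q^j$.

Let $V$ be the set of letters occurring in $v_1,\dots,v_j$. If all pairs lie in $E_K$, then $u\in\mathsf A_{K,V}$ and every $v_i\in\mathsf B_{K,V}$. This happens with $\mathsf A_{K,V}$ light with probability at most $\kappa$, because $u$ is independent of $V$. It happens with $\mathsf B_{K,V}$ light with probability at most $2^U\kappa^j$, by a union bound over $V$. Since $\kappa^{j-1}\le e^{-U}$, we obtain $q^j\le2\kappa\le e^{-\eta p/2}$. ∎

**Theorem 3.** *There is $c>0$ such that the following holds for all large $n$ and all real $t$ with $1\le t\le n^c$. There is an interval polytope $P$ over at most $n$ states such that every relaxation $R$ of $P\otimes P$ of size at most $n^t$ admits an event $E$ with*
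$$\max_{\zeta\in P\otimes P}\zeta(E)\le n^{-c/t}\qquad\text{and}\qquad\rho(E)\ge1-n^{-2c}\ \text{ for some }\rho\in R.$$
*In particular, $\mathrm{err}_{\mathrm{KL}}(R)\ge c\ln n/(2t)$.*

*Proof.* Take $N=\lceil t\log_2n\rceil$, so that $U=\Theta(t\ln n)$ and $2^k>n^t+1$. Take $p=\lfloor a\ln n\rfloor$, with a constant $a\in(0,1]$ small enough that $2p\le d$ and $(4e^{2\eta}m)^p\le\sqrt n$. For $t\le n^{1/3}$ and large $n$, we have $|X|\le2U\sqrt n\le n$, and Lemmas 5 and 6 apply. Hence every $E_K$ has probability at most $n^{-\Omega(1/t)}$ on $P\otimes P$.

Let $\theta=1-5e^{-\eta p}=1-n^{-\Omega(1)}$, and suppose that $\rho(E_K)\le\theta$ for all $K$ and all $\rho\in R$. Apply Proposition 1 with
$$\rho_x=\mu_x\times\nu_x,\qquad\varphi_K(\rho)=\theta-\rho(E_K),\qquad f=\theta-F.$$
As $\tilde{\mathbb E}f\le-e^{-\eta p}$ and $p\le k$, the size $r$ of $R$ satisfies $r+1\ge e^{-\eta p}4^k\ge2^k$. This contradicts $r\le n^t$. The first claim follows for small enough $c$.

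Let $h_2$ be the binary entropy function. For every $\zeta\in P\otimes P$, data processing gives
$$\mathrm{KL}(\rho\|\zeta)\ge\rho(E)\ln\frac1{\zeta(E)}-h_2(\rho(E))\ge(1-n^{-2c})\frac{c\ln n}t-O(n^{-2c}\ln n).$$
Since $t\le n^c$, this is at least $c\ln n/(2t)$ for large $n$. ∎

As an IMDP, the hard component has one action, and its initial state leads to absorbing states that all have the same interval. If each successor of each component has its own proposition, then $E$ is a next-step property.

## 6. Narrow Intervals

When the first component has bounded spread, the error bound of Theorem 2 no longer depends on $n$. We show that the sampled product is optimal in this regime too. The second component will encode a convex body that contains a cube and barely leaves its circumscribed ball.

**Lemma 7.** *For every $\omega\in(0,1]$ there are positive constants $\lambda_0,a,C$ with the following property. If $\lambda_0\le\lambda\le a\sqrt U$, there are an interval polytope $Q$ over a set $Y$ of at most $CUe^{4\lambda^2}$ states, vectors $v_s\in\{\pm1\}^U$ for $s\in Y$, and a number $\beta\ge\lambda/(2\sqrt U)$ such that*
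$$[-\beta,\beta]^U\subseteq Z:=\Big\{\sum_s\nu(s)v_s\ \Big|\ \nu\in Q\Big\}\subseteq\big\{z\mid\|z\|\le(1+\omega)\beta\sqrt U\big\}.$$

*Proof.* Put $\omega'=\omega/5$ and $w=e^{(1+\omega')\lambda^2/2}$, and let $v$ be uniform in $\{\pm1\}^U$. Kolmogorov's converse exponential inequality [13, Lemma 8.1] provides $\lambda_0\ge2$ and $a$ such that $\Pr[\sum_ev_e>\lambda\sqrt U]\ge1/w$ in the stated range of $\lambda$.

Let $Z_\infty$ be the convex set of means of the distributions on $\{\pm1\}^U$ whose density with respect to the uniform one is at most $w$. For a sign vector $\sigma$, conditioning on $\langle v,\sigma\rangle>\lambda\sqrt U$ gives such a distribution. By symmetry its mean is $\beta'\sigma$, where $\beta'\ge\lambda/\sqrt U$ does not depend on $\sigma$. So $Z_\infty$ contains the cube of half-side $\lambda/\sqrt U$. For $z\in Z_\infty$, Jensen's inequality gives $e^{\|z\|^2}\le w\,\mathbb Ee^{\langle v,z\rangle}\le we^{\|z\|^2/2}$, so $\|z\|\le\lambda\sqrt{1+\omega'}$.

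By linear programming duality, the support function of $Z_\infty$ at a unit vector $\theta$ is $\min_bG(\theta,b)$, where
$$G(\theta,b)=b+w\,\mathbb E(\langle v,\theta\rangle-b)_+.$$
The density $1+\mathrm{sign}\langle v,\theta\rangle$ and Khintchine's inequality show that this support function is at least $\mathbb E|\langle v,\theta\rangle|\ge1/2$.

Now draw the $v_s$ independently and uniformly, and give every state the interval $[0,w/|Y|]$. The support function of $Z$ is $\min_b\hat G(\theta,b)$, where $\hat G$ uses the empirical mean. Put $b_0=w+3$. Symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|\theta\|=1,\ |b|\le b_0}|\hat G-G|\le\frac{4w(\sqrt U+b_0)}{\sqrt{|Y|}}.$$
So for some $|Y|=O(Uw^4/\omega^2)$ there is a sample for which the supremum is at most $\omega'/2$.

We have $G(\theta,0)\le w$ and $G(\theta,\pm b_0)\ge b_0$. By convexity in $b$, both $G$ and $\hat G$ attain their minima in $[-b_0,b_0]$. Hence $(1-\omega')Z_\infty\subseteq Z\subseteq(1+\omega')Z_\infty$. Take $\beta=(1-\omega')\lambda/\sqrt U$, and note that $(1+\omega')^{3/2}/(1-\omega')\le1+\omega$. ∎

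**Theorem 4.** *There is $c>0$ such that the following holds for all large $n$ and all real $t$ with $1\le t\le cn$. There are interval polytopes $P$ and $Q$ over at most $n$ states, with $P$ of spread $2$, such that every relaxation $R$ of $P\otimes Q$ of size at most $(n/t)^t$ has $\mathrm{err}_{\mathrm{TV}}(R)\ge c/\sqrt t$.*

*Proof.* Apply Lemma 3 with $N=\lceil t\log_2(n/t)\rceil\ge\log_2n$. Then $U=\Theta(t\ln(n/t))$ and $2^k>(n/t)^t+1$.

*A quadratic function.* Put $\hat y_\ell=y_\ell$ for positive literals and $\hat y_\ell=1-y_{\neg\ell}$ for negative ones, and let
$$q(y)=\sum_\tau y_\tau\Big(1-\sum_{\ell\in\tau}(1-\hat y_\ell)\Big).$$
Each summand is at most $1$, and it is positive only if $\tau$ is contained in the set of $N$ literals with $\hat y_\ell=1$. By Lemma 3, $q\le0.8M$ everywhere, whereas $\tilde{\mathbb E}q=M$.

Each variable occurs in $O(D)$ monomials of $q$. Rewrite $q$ in the variables $2y_i-1$, drop the constant term and divide by a large constant. This gives a function $\psi$ such that, for all $x\in\{0,1\}^\Lambda$ and $\sigma=2x-1$,
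$$\psi(x_K)=\frac{\sigma^TC_K\sigma+\langle b_K,\sigma\rangle}U.$$
Here $C_K$ is symmetric with absolute row sums at most $1$, and $b_K\in[-1,1]^\Lambda$. Thus $|\psi|\le2$. With $\psi^*=\max\psi$, we have $\tilde{\mathbb E}\psi\ge\psi^*+g$ for a constant $g\in(0,1]$.

*The components.* Put $\alpha=g/4$ and $\omega=\alpha g/16$. Take $Q$ from Lemma 7 with $\lambda^2=\min\{a^2,1/8\}\ln(n/t)$. Let $P$ have the states $\Lambda\times\{\pm1\}$, each with interval $[0,1/U]$. If $n/t$ is a large enough constant or more, then $\lambda$ is admissible and both polytopes have at most $n$ states. Moreover $\beta=\Omega(1/\sqrt t)$.

On the pair of states $((e,\pm1),s)$ define the reward
$$h_K=\pm\Big(\big((\mathrm{Id}+\alpha C_K)v_s\big)_e+\alpha\beta\,b_K(e)\Big)\in[-3,3].$$
For $\mu\in P$ let $\sigma_e=U(\mu(e,1)-\mu(e,-1))\in[-1,1]$, and for $\nu\in Q$ let $z=\sum_s\nu(s)v_s$. Then
$$\mathbb E_{\mu\times\nu}h_K=\frac{\sigma^T(\mathrm{Id}+\alpha C_K)z+\alpha\beta\langle b_K,\sigma\rangle}U.\tag{3}$$

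*The exact product.* Expression (3) is linear in $\sigma$, so to bound it we may take $\sigma$ to be a sign vector. Then $\|C_K\sigma\|^2\le U$, and $\sqrt{1+u}\le1+u/2$ gives
$$\frac{\|(\mathrm{Id}+\alpha C_K)\sigma\|}{\sqrt U}\le1+\alpha\frac{\sigma^TC_K\sigma}U+\frac{\alpha^2}2\le2.$$
Since $\|z\|\le(1+\omega)\beta\sqrt U$, every $\zeta\in P\otimes Q$ satisfies
$$\mathbb E_\zeta h_K\le\beta\big(1+\alpha\psi^*+\alpha^2/2+2\omega\big)=\beta\big(1+\alpha\psi^*+\alpha g/4\big).\tag{4}$$

*The relaxation.* For $x\in\mathcal X$, choose $\mu\in P$ with $\sigma=2x-1$ and $\nu\in Q$ with $z=\beta\sigma$. Put $\rho_x=\mu\times\nu$. By (3), $\mathbb E_{\rho_x}h_K=\beta(1+\alpha\psi(x_K))$. Let
$$\varphi_K(\rho)=\frac{\beta(1+\alpha\psi^*+\alpha g/2)-\mathbb E_\rho h_K}{5\alpha\beta},\qquad f=\frac{\psi^*+g/2-\psi}5.$$
Then $\varphi_K(\rho_x)=f(x_K)$, $f\le1$ and $\tilde{\mathbb E}f\le-g/10$. If all $\varphi_K$ were non-negative on $R$, Proposition 1 would give $r+1\ge g4^k/10\ge2^k$ for the size $r$ of $R$, a contradiction.

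So for some $K$, some $\rho\in R$ exceeds the bound (4) by at least $\alpha\beta g/4$. Since $h_K$ ranges over an interval of length $6$, we conclude that $\mathrm{err}_{\mathrm{TV}}(R)\ge\alpha\beta g/24=\Omega(1/\sqrt t)$. ∎

Together, Theorems 2–4 determine the cost of a joint step.

**Theorem 5.** *There are constants $c,\varepsilon_0>0$ such that the following hold for large $n$, in the worst case over pairs of interval polytopes $P,Q$ with at most $n$ states each.*

1. *For $4\le t\le n^c$, the best $\mathrm{err}_{\mathrm{KL}}$ achievable with size $n^t$ is $\Theta((\log n)/t)$.*
2. *For each fixed $\varepsilon\in(0,1)$, the least size achieving $\mathrm{err}_{\mathrm{TV}}\le\varepsilon$ is $n^{\Theta(\log n)}$, with constants depending on $\varepsilon$.*
3. *If $P$ is restricted to spread at most $2$ and $2/\sqrt n\le\varepsilon\le\varepsilon_0$, that size is $\exp\Theta(\varepsilon^{-2}\log(\varepsilon^2n))$.*
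4. *For $0\le\varepsilon\le2/\sqrt n$, that size is $2^{\Theta(n)}$, with or without the restriction on $P$.*

*The sampled product attains the bounds in items 1–3, and the unfolded product attains the bound in item 4.*

*Proof.* For the upper bounds in items 1–3, use (1), Theorem 2 and Pinsker's inequality, with $\lfloor t\rfloor-3$, $\lceil\varepsilon^{-2}\ln n\rceil$ and $\lceil\varepsilon^{-2}\rceil$ candidates respectively. In item 3 the factor $n^2$ of (1) is absorbed, because $t\ln(n/t)\ge\ln n$ for $1\le t\le n/e$. For item 4, a vertex of an interval polytope has at most one coordinate strictly inside its interval. So $P\otimes Q$ is the convex hull of at most $(n2^n)^2$ points.

The lower bound in item 1 is Theorem 3. For item 2, apply that theorem with $t$ defined by $n^{-c/t}=(1-\varepsilon)/2$. The two probabilities then differ by more than $\varepsilon$. For item 3, apply Theorem 4 with $t=(c/(2\varepsilon))^2$, where $c$ is the constant of that theorem. Item 4 follows from item 3 at $\varepsilon=2/\sqrt n$. ∎

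## 7. Concluding Remarks

Once auxiliary states are allowed, two IMDPs can be composed within the model, soundly, to any precision, and with bisimilarity as a congruence. Fixed precision costs quasi-polynomial size in the worst case, and passing to semidefinite uncertainty sets changes only the constant in the exponent. The hard components have a single action, so the lower bounds also apply to asynchronous operators that synchronize on shared actions.

Some questions remain open. For unrestricted spread our trade-off is tight in Kullback–Leibler divergence, but we have not determined the optimal size in total variation when $\varepsilon$ tends to zero more slowly than $1/\sqrt n$. We have also not determined the cost of composing many components, or treated a scheduler and a nature that compete.

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

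[2] F. G. S. L. Brandão, A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. In *STOC*, 2013.

[3] M. Braverman, Y. K. Ko, A. Rubinstein, O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. In *SODA*, 2017.

[4] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.

[5] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[6] S. Gharibian, C. Hecht, D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

[7] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[8] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.

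[9] A. W. Harrow, A. Natarajan, X. Wu. Limitations of semidefinite programs for separable states and entangled games. arXiv:1612.09306.

[10] V. Hashemi, H. Hatefi, J. Krčál. Probabilistic bisimulations for PCTL model checking of interval MDPs. arXiv:1403.2864, 2014.

[11] V. Hashemi, H. Hermanns, A. Turrini. Compositional reasoning for interval Markov decision processes. arXiv:1607.08484, 2016.

[12] P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

[15] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

[16] F. B. Mathiesen, S. Haesaert, L. Laurenti. Scalable control synthesis for stochastic systems via structural IMDP abstractions. In *HSCC*, 2025.

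[17] H. Mertens, T. Quatmann, J.-P. Katoen. Compositional reasoning for probabilistic automata with uncertainty. arXiv:2603.29550, 2026.

[18] A. Puggelli, W. Li, A. L. Sangiovanni-Vincentelli, S. A. Seshia. Polynomial-time verification of PCTL properties of MDPs with convex uncertainties. In *CAV*, 2013.

[19] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[20] Y. Schnitzer, A. Abate, D. Parker. Efficient solution and learning of robust factored MDPs. arXiv:2508.00707, 2025.

[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *FOCS*, 2008.

[22] R. Segala. *Modeling and Verification of Randomized Distributed Real-Time Systems*. PhD thesis, MIT, 1995.

[23] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
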